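# Robust partitioned solution of coupled multiphysics problems: a dichotomy between porous and elastic media

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitioned method solves a coupled problem by calling one solver per subdomain and exchanging interface data. We ask how many calls are needed, in exact arithmetic and with $m$ interface unknowns, when the materials have unrestricted contrast and are hidden inside the solvers.

For the Darcy–Stokes problem with a flat interface, constant viscosity and known fluid geometry, a randomized procedure builds an interface preconditioner with bounded condition number from $O(\log^4 m\log\log m)$ Darcy solves. With exact subdomain solvers, both bounds are uniform over all uniformly elliptic permeability tensor fields. With Raviart–Thomas elements on shape regular meshes, they are uniform over cellwise constant permeabilities of bounded anisotropy.

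For a linear fluid–structure problem on two rectangles, with exact subdomain solvers, every partitioned method, even a randomized one, needs at least $m/4-1$ solves in the worst case. This holds for constant viscosity if the solid is accessed by Dirichlet and Neumann solves, and for arbitrary linear transmission conditions if the viscosity is heterogeneous too. The proof shows that every positive definite $m\times m$ matrix is exactly the interface operator of an isotropic planar body.

## 1. Introduction

The subject of this paper is the cost of solving a multiphysics problem with solvers for its single-physics parts. We study the two systems of Holter, Kuchta and Mardal [1]: viscous flow coupled to porous flow (Darcy–Stokes), and viscous flow coupled to linear elasticity (Stokes–Navier).

Let $\Omega_f$ and $\Omega_p$ meet along an interface $\Gamma$ with unit normal $n$ pointing out of $\Omega_f$. The Darcy–Stokes problem is

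$$
\begin{aligned}
-\mu\Delta u_f+\nabla p_f&=f_f, & \nabla\cdot u_f&=0 &&\text{in }\Omega_f,\\
K^{-1}u_p+\nabla p_p&=0, & \nabla\cdot u_p&=f_p &&\text{in }\Omega_p,\\
u_f\cdot n&=u_p\cdot n, & p_f-\mu\,\partial_nu_f\cdot n&=p_p &&\text{on }\Gamma,
\end{aligned}\tag{1.1}
$$

together with the slip law $(\mu\,\partial_nu_f+Du_f)_t=0$ on $\Gamma$, where $t$ marks the tangential part. Discretizing the interface and eliminating the subdomain unknowns turns either coupled problem into a symmetric positive definite (SPD) system

$$(S_f+S_p)z=b,\qquad z\in\mathbb R^m.\tag{1.2}$$

The matrices $S_f$ and $S_p$ are not assembled. Each use of one of them costs a subdomain solve.

In operator preconditioning [2], the main task is to find the norm in which the interface unknown should be measured. For constant coefficients, and assuming that the subproblems are well posed, [1] identifies it for (1.1) as that of $\mu^{-1/2}H^{-1/2}\cap K^{1/2}H^{1/2}_{00}$. Later work covers the primal formulation [3], rational approximation of the fractional operators [4] and hybridized discretizations [5]. In these works the norm is derived by hand from the coefficients, and in [1] also from the boundary conditions next to $\Gamma$.

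The case for a monolithic method in [1] is that the subproblems interact too strongly to be separated cheaply, and an appendix compares its cost with that of domain decomposition. The competing partitioned methods include Steklov–Poincaré iterations [6], Robin–Robin coupling [7, 8], interface quasi-Newton methods [9] and probing [10]. Two questions underlie this comparison. Can the right interface norm be found automatically, for heterogeneous materials? And are there problems on which no partitioned method can be robust? The answers separate the two systems.

* **Darcy–Stokes** (Theorem 4.1). For a flat interface, constant viscosity and known fluid geometry, $O(\log^4m\log\log m)$ randomized Darcy solves produce a uniform preconditioner with high probability. The method is told nothing about $K$, $D$, $\Omega_p$ or the Darcy boundary conditions. For finite element solvers it needs bounds on the anisotropy and the shape regularity.
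* **Stokes–Navier** (Theorem 5.2). On two rectangles with exact solvers, no method with fewer than $m/4-1$ Dirichlet or Neumann solves of the solid can halve the error for all isotropic solids, even if the fluid is homogeneous and known. If the viscosity is also unknown and heterogeneous, no linear transmission condition helps, local or not. Since $m+1$ solves always suffice, the order is sharp.

To our knowledge, neither statement was known. The closest work to the upper bound is the matrix dictionary recovery of Jambulapati, Shiragur and Sidford [11] and Jambulapati et al. [12]. They approximate a matrix by a nonnegative combination of given matrices, using a number of products that is polylogarithmic in the dimension *and in the initial condition number*. For (1.1) such a count depends on the contrast. The guarantees for learning elliptic operators in [13, 14] also depend on the ellipticity constants. Our Theorem 3.1 removes the condition number altogether when both the matrix and its inverse can be applied. It needs no sign pattern or maximum principle.

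For the lower bound, the closest work on the mechanical side is by Camar-Eddine and Seppecher. They determined the closures of the sets of diffusion and elasticity energies in three dimensions [15, 16], and found that only the former is restricted by a Markov property. Guevara Vasquez, Milton and Onofrei [17] characterized the responses of planar spring networks. A solver returning exact real numbers can distinguish a body from its limit, so we need exact realization by a continuum, possibly incompressible. This is Theorem 5.1. On the algorithmic side, related bounds exist for algebraic communication [18], proximal oracles [19], finding a null vector with few exchanged bits [20], and matrix–vector products [21]. Our hard instance is a null vector problem, as in [20]. The new difficulty is that a general transmission condition lets the solver respond nonlinearly to the unknown matrix.

All results count solves in exact arithmetic. The upper bound is asymptotic, and we make no claim about rounding errors or about speed at moderate $m$.

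Section 2 fixes notation and defines partitioned methods. Section 3 proves the abstract recovery theorem, Section 4 applies it to the Darcy–Stokes system, and Section 5 treats the Stokes–Navier system.

## 2. Preliminaries

For a symmetric matrix we write $S[x]=x^TSx$, and $\preceq$ is the semidefinite order. For SPD matrices, $\|x\|_S=S[x]^{1/2}$, and $\operatorname{cond}(P,S)$ is the ratio of the extreme eigenvalues of $P^{-1}S$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. For functions, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$.

A scalar or symmetric tensor coefficient is *admissible* if it is measurable and lies between two positive constants. No estimate below depends on these two constants.

**Definition 2.1.** A *solve* on subdomain $i$ is specified by a vector $g$ and by matrices $Q,R$ such that $QS+R$ is invertible for every SPD matrix $S$. It returns the pair $(z,S_iz)$, where

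$$QS_iz+Rz=g.$$

A *forward solve* has $(Q,R)=(0,I)$ and an *inverse solve* has $(Q,R)=(I,0)$. A *partitioned method* receives $b$, performs solves, and outputs an approximate solution of (1.2). Its choices may be arbitrary Borel functions of the earlier answers and of a random seed.

Forward and inverse solves are the Dirichlet and Neumann problems, in an order that depends on the interface unknown. Taking $Q=I$ and $R\succeq0$ gives Robin, Ventcel and nonlocal transmission conditions. The work between solves is unrestricted, so every form of relaxation and of Krylov or quasi-Newton acceleration is included.

We use four standard tools; see [22, 23, 24].

**(T1)** The geometric mean $X\#Y$ of SPD matrices is the unique SPD solution $H$ of $HX^{-1}H=Y$. It is monotone in both arguments, and $(\alpha X)\#(\beta X)=\sqrt{\alpha\beta}\,X$. The square root and the logarithm are operator monotone.

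**(T2)** (Lieb–Thirring.) For SPD $X,Y$ and $p\ge1$, $\operatorname{tr}(X^{1/2}YX^{1/2})^p\le\operatorname{tr}(X^pY^p)$.

**(T3)** (Pinsker.) For SPD $X,Y$ of unit trace, $\|X-Y\|_1^2\le2\operatorname{tr}X(\log X-\log Y)$.

**(T4)** Take $k$ independent samples of a centered Gaussian vector. The sample mean of a fixed nonnegative quadratic form is within a factor $1+\varepsilon$ of its expectation, except with probability $2e^{-c_\varepsilon k}$. In dimension at most $r$, the sample covariance lies between $1/2$ and $2$ times the covariance, except with probability $C_re^{-ck}$.

The following example shows why the construction in the next section must be randomized.

**Example 2.2 (Deterministic probing).** Apply a deterministic procedure with $k<m-1$ solves to

$$S=(1+1/m)I-\mathbf 1\mathbf 1^T/m,$$

and let $(z_j,Sz_j)$ be the answers. Let $v$ be a vertex of the polytope $\{v\in[-1,1]^m: v\perp\mathbf 1,z_1,\dots,z_k\}$. At least $m-k-1$ of its entries are $\pm1$.

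The matrix $S'=S-vv^T/m$ gives the same answers as $S$. Both have nonpositive off-diagonal entries and positive row sums, so both describe resistor networks. Yet $\operatorname{cond}(S',S)\ge(m+1)/(k+2)$. Hence any output $P$ has condition number at least $\sqrt{(m+1)/(k+2)}$ relative to one of them.

## 3. Abstract framework

Let $E_1,\dots,E_J$ be known nonzero subspaces of $\mathbb R^m$ of dimension at most $r$. Put $\ell=\log(16mJ)$ and

$$\mathcal K=\Big\{\sum_jW_j:\ W_j\succeq0,\ \operatorname{range}W_j\subset E_j\Big\}.$$

We consider an unknown SPD matrix $S$ such that

$$\gamma^{-1}S\preceq W\preceq S\quad\text{for some }W\in\mathcal K.\tag{3.1}$$

**Theorem 3.1.** *Let $\gamma\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a randomized procedure with at most $C\ell^4\log\ell$ forward and inverse solves such that, for every $S$ satisfying (3.1), it returns with probability at least $1-\delta$ an SPD matrix $P\in\mathcal K$ with*

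$$\operatorname{cond}(P,S)\le(1+\varepsilon)\gamma .$$

*The constant $C$ depends only on $r,\gamma,\varepsilon,\delta$.*

In this section $C$ and $c$ denote constants with that dependence. The proof has two stages. The first finds all the scales of $S$ up to a power of $J$, however far apart they are. The second removes that power.

Let $B_j$ have orthonormal columns spanning $E_j$, and set $G_{ij}=B_i^TS^{-1}B_j$ and $G_i=G_{ii}$. The block matrix $(G_{ij})$ is semidefinite, so

$$C_{ij}:=G_{ij}G_j^{-1}G_{ji}\preceq G_i.\tag{3.2}$$

**Lemma 3.2.** *Let $\rho=(4J)^2$. For every SPD matrix $S$, $C\ell^4$ forward and inverse solves suffice to find, with probability at least $1-\delta$, matrices $H_j$ with $G_j\preceq H_j\preceq\rho G_j$ for all $j$.*

Step 2 of the proof is a block form of Ruiz equilibration [25]. On its own it needs a number of sweeps that grows with the condition number. Step 3 avoids this by random sampling in the spirit of [26], using the barycentric spanners of [27].

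*Proof. Step 1: probing.* Given a set $M$ of indices and SPD matrices $H_j$, $j\in M$, define

$$V_i=\sum_{j\in M}G_{ij}H_j^{-1}G_{ji},\qquad N_i=\sum_{j\in M\setminus\{i\}}G_{ij}H_j^{-1}G_{ji}.$$

Draw independent standard Gaussian matrices $\Xi_j$ with $k=\lceil C\ell\rceil$ columns. With $k$ inverse solves, compute

$$Y=S^{-1}\sum_{j\in M}B_jH_j^{-1/2}\Xi_j.$$

The columns of $B_i^TY$ are independent Gaussian vectors with covariance $V_i$. For $i\in M$ choose, as a function of $\Xi_i$, a matrix $O_i$ with $k-r$ orthonormal columns and $\Xi_iO_i=0$. The columns of $B_i^TYO_i$ are then independent Gaussian vectors with covariance $N_i$. By (T4), twice the sample covariances satisfy

$$V_i\preceq\hat V_i\preceq4V_i\quad(\text{all }i),\qquad N_i\preceq\hat N_i\preceq4N_i\quad(i\in M).\tag{3.3}$$

We call this a *probe* of $M$ with scalings $H_j$. There will be $O(\ell^3)$ probes, and we choose $k$ so that (3.3) holds in all of them except with probability $\delta/5$.

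We also take $\tau^{-1}$ to be twice the mean of $S[\xi]$ over $k$ standard Gaussian vectors $\xi$. Except with probability $\delta/5$ we have $\tau^{-1}\ge\operatorname{tr}S$, and hence $\tau I\preceq G_j$ for all $j$.

*Step 2: refining estimates.* For arbitrary scalings and $i\in M$, (T1) gives

$$H_i\#\hat V_i\succeq H_i\#(G_iH_i^{-1}G_i)=G_i.\tag{3.4}$$

Suppose that $G_j\preceq H_j\preceq(4J)^aG_j$ on $M$. Then $\hat V_i\preceq4JG_i$ by (3.2), so $H_i\#\hat V_i\preceq(4J)^{(a+1)/2}G_i$. Three probes therefore reduce the exponent $a=6$ to less than $2$.

*Step 3: random subsets.* Let $U_0=\{1,\dots,J\}$, and form $U_{t+1}$ by keeping each element of $U_t$ independently with probability $1/2$. After $O(\ell)$ levels the set is empty, except with probability $\delta/5$.

Consider one level $U=U_t$, $U'=U_{t+1}$. For $i,j\in U$, say that $j$ *disturbs* $i$ if

$$C_{ji}\not\preceq\sum_{i'\in U'}C_{ji'}.$$

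We claim that, except with probability $\delta/5$, at every level each $j$ disturbs at most $\beta=\lceil C\ell\rceil$ indices.

Fix $U$ and $j$. Among the matrices $C_{ji}$, $i\in U$, choose a basis of their linear span with maximal volume. Its index set $I_1$ has at most $r^2$ elements. By Cramer's rule every $C_{ji}$ has coefficients in $[-1,1]$ in this basis, so $C_{ji}\preceq\sum_{i'\in I_1}C_{ji'}$. Remove $I_1$ and repeat, obtaining disjoint sets $I_1,\dots,I_s$, some possibly empty.

If one of these sets lies in $U'$, then $j$ disturbs only indices in their union. This fails with probability at most $(1-2^{-r^2})^s$. Taking $s=\lceil C\ell\rceil$ and a union bound proves the claim.

*Step 4: from $U'$ to $U$.* Suppose the desired $H_i$ are known for $i\in U'$. Probe $U'$ with them, and set $L_j=\hat V_j+\tau I$ for $j\in U\setminus U'$. Then

$$\rho^{-1}\sum_{i'\in U'}C_{ji'}\preceq L_j\preceq5JG_j.$$

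If $j$ does not disturb $i$, then $C_{ji}\preceq\rho L_j$. This says $\|L_j^{-1/2}G_{ji}G_i^{-1/2}\|^2\le\rho$, and transposition gives

$$G_{ij}L_j^{-1}G_{ji}\preceq\rho G_i.\tag{3.5}$$

Start with $A=U\setminus U'$ and repeat the following round.

1. Put each element of $A$ into $M$ independently with probability $1/(2\beta)$.
2. Probe $M$ with the scalings $L_j$, and set $H_i=L_i\#\hat V_i$ for $i\in M$.
3. If $\hat N_i\preceq4J\rho H_i$, accept $H_i$ and delete $i$ from $A$.

By (3.4), $H_i\succeq G_i$. If $H_i$ is accepted, then

$$H_iL_i^{-1}H_i=\hat V_i\preceq4G_iL_i^{-1}G_i+16J\rho H_i.$$

After a congruence we may take $L_i=I$. Since $16J\rho H_i\preceq\frac12H_i^2+128J^2\rho^2I$ and $I\preceq25J^2G_i^2$, we get $H_i^2\preceq(81J^2\rho)^2G_i^2$. Taking square roots, every accepted estimate satisfies

$$G_i\preceq H_i\preceq(4J)^6G_i.$$

If no other element of $M$ disturbs $i\in M$, then (3.5) gives $N_i\preceq J\rho G_i\preceq J\rho H_i$, and $i$ is accepted. The expected number of such indices is at least

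$$\frac{|A|}{2\beta}-\frac{\beta|A|}{4\beta^2}=\frac{|A|}{4\beta}.$$

Hence $O(\beta\ell)$ rounds empty $A$ at every level, except with total probability $\delta/5$. Step 2 then restores the factor $\rho$ on $U$.

Starting from the empty set, we reach $U_0$ after $O(\ell)$ levels with $O(\ell^2)$ probes each. ∎

For a finite dictionary, the next lemma is known up to logarithmic factors [12]. We give a direct proof with an explicit count, using a single loop. The update resembles Young's method for mixed packing and covering [28], with Schatten norms as in [29].

**Lemma 3.3.** *Let $S$ satisfy (3.1), let $\varepsilon\le1/3$, and let $p\ge2$ be even. Suppose an SPD matrix $P_0\in\mathcal K$ and a bound $\kappa\ge\operatorname{cond}(P_0,S)$ are given. For some*

$$p\le T\le Cp\,(\ell+\log\kappa)(\log m+p\log2\kappa),$$

*$CpT\log T$ forward and inverse solves yield, with probability at least $1-\delta/p$, an SPD matrix $P\in\mathcal K$ with $\operatorname{cond}(P,S)\le e^{14\varepsilon}\gamma\,m^{2/p}$.*

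*Proof. Step 1: a finite dictionary.* Let $\sigma S\preceq P_0\preceq\sigma\kappa S$. The number $\sigma$ is used only in the analysis. In the norm $\|\cdot\|_{P_0^{-1}}$, choose an $\varepsilon(m\kappa\gamma)^{-1/2}$-net of the unit sphere of each $E_j$. Call the net points $b_1,\dots,b_N$. We can arrange $\log N\le C(\ell+\log\kappa)$.

Write $W$ in (3.1) as a nonnegative combination of matrices $bb^T$ with unit vectors $b\in\bigcup_jE_j$. The weights sum to $\operatorname{tr}(P_0^{-1}W)\le m/\sigma$. Moving each $b$ to the net gives a matrix $W'$ with

$$\big|W[x]^{1/2}-W'[x]^{1/2}\big|^2\le\frac m\sigma\,\frac{\varepsilon^2}{m\kappa\gamma}\,P_0[x]\le\varepsilon^2W[x].$$

After rescaling, there are therefore weights $w_i^*\ge0$ with

$$S/\gamma'\preceq\sum_iw_i^*b_ib_i^T\preceq S,\qquad\gamma'=e^{5\varepsilon}\gamma.\tag{3.6}$$

*Step 2: the iteration.* We maintain $P=P_0+\sum_iw_ib_ib_i^T$. Initially $w_i=1/N$, so that $P_0\preceq P\preceq2P_0$. Put $Z=S^{-1/2}PS^{-1/2}$, $u_i=S^{-1/2}b_i$ and

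$$X=\frac{Z^{p-1}}{\operatorname{tr}Z^{p-1}},\qquad Y=\frac{Z^{-p-1}}{\operatorname{tr}Z^{-p-1}},\qquad a_i=X[u_i],\qquad c_i=Y[u_i].$$

For standard Gaussian $\xi$, the vectors

$$x=(S^{-1}P)^{p/2}P^{-1/2}\xi,\qquad y=(P^{-1}S)^{p/2}P^{-1/2}\xi$$

have covariances $S^{-1/2}Z^{\pm p-1}S^{-1/2}$. Thus $a_i=\mathbb E(b_i^Tx)^2/\mathbb E\,S[x]$, and the same formula with $y$ gives $c_i$. Replacing expectations by means of $k$ samples gives estimates $\hat a_i,\hat c_i$ at the cost of $k(p+2)$ solves.

One step of the iteration multiplies $w_i$ by $1+\varepsilon/p$ for all $i$ in

$$A=\{i:\hat a_i\le(1+\varepsilon)^3\gamma'\hat c_i\}.$$

We take $T$ steps, with fresh samples each time.

Let $M$ be the set of $i$ for which $\hat a_i$ or $\hat c_i$ is wrong by more than a factor $1+\varepsilon$. Given the past, each $i$ lies in $M$ with probability at most $8e^{-ck}$. Put $\zeta=\varepsilon/(4\gamma')$ and $k=\lceil C\log T\rceil$. By (3.6),

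$$\sum_iw_i^*a_i\le1,\qquad1/\gamma'\le\sum_iw_i^*c_i\le1.$$

By Markov's inequality, with probability at least $1-\delta/p$ every step satisfies

$$\sum_{i\in M}w_ia_i\le\frac1T\sum_iw_ia_i,\qquad\sum_{i\in M}w_i^*c_i\le\zeta.\tag{3.7}$$

Assume this from now on. For $i\notin M$,

$$a_i\le(1+\varepsilon)\gamma'c_i\ \Longrightarrow\ i\in A\ \Longrightarrow\ a_i\le(1+\varepsilon)^5\gamma'c_i.\tag{3.8}$$

The indices with $a_i>(1+\varepsilon)\gamma'c_i$ contribute at most $1/((1+\varepsilon)\gamma')$ to $\sum_iw_i^*c_i$. The others contribute at least $3\zeta$, and so

$$\sum_{i\in A}w_i^*c_i\ge2\zeta.\tag{3.9}$$

*Step 3: the two ends of the spectrum.* Define

$$\phi_+=(\operatorname{tr}Z^p)^{1/p}\ge\lambda_{\max}(Z),\qquad\phi_-=(\operatorname{tr}Z^{-p})^{-1/p}\le\lambda_{\min}(Z).$$

A step adds $\Delta=\frac\varepsilon p\sum_{i\in A}w_iu_iu_i^T$ to $Z$. Write $\Delta=Z^{1/2}EZ^{1/2}$, where $0\preceq E\preceq(\varepsilon/p)I$. For $0\le s\le\varepsilon/p$,

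$$(1+s)^p\le1+(1+\varepsilon)ps,\qquad(1+s)^{-p}\le1-\frac{ps}{1+\varepsilon}.$$

Applying (T2) to the pairs $(Z,I+E)$ and $(Z^{-1},(I+E)^{-1})$ gives

$$\operatorname{tr}(Z+\Delta)^p\le\operatorname{tr}Z^p+(1+\varepsilon)p\operatorname{tr}(Z^{p-1}\Delta),$$

$$\operatorname{tr}(Z+\Delta)^{-p}\le\operatorname{tr}Z^{-p}-\frac p{1+\varepsilon}\operatorname{tr}(Z^{-p-1}\Delta).$$

Let $g=\operatorname{tr}(Y\Delta)$. By (3.7) and (3.8),

$$\operatorname{tr}(Z^{p-1}\Delta)\le(1+\varepsilon)^5\gamma'g\operatorname{tr}Z^{p-1}+\frac\varepsilon{pT}\operatorname{tr}Z^p.$$

Hölder's inequality gives

$$\operatorname{tr}Z^{p-1}\le m^{1/p}\phi_+^{p-1},\qquad\operatorname{tr}Z^{-p-1}\ge m^{-1/p}\phi_-^{-p-1}.\tag{3.10}$$

Since $s^{1/p}$ is concave and $s^{-1/p}$ is convex, it follows that

$$\phi_+(t+1)\le\Big(1+\frac\varepsilon T\Big)\phi_+(t)+(1+\varepsilon)^6\gamma'm^{1/p}g,\qquad\phi_-(t+1)\ge\phi_-(t)+\frac{m^{-1/p}g}{1+\varepsilon}.$$

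Eliminating $g$ and summing over the steps, we obtain

$$\phi_+(T)\le e^\varepsilon\Big(\phi_+(0)+(1+\varepsilon)^7\gamma'm^{2/p}\phi_-(T)\Big).\tag{3.11}$$

If $\phi_+(0)\le\varepsilon\phi_-(T)$, then $\phi_+(T)/\phi_-(T)\le e^{9\varepsilon}\gamma'm^{2/p}$, which is the assertion.

*Step 4: progress.* Suppose instead that $\varepsilon\phi_-(T)<\phi_+(0)$. We have $\phi_+(0)\le2m^{1/p}\kappa\sigma$, so (3.11) gives $\phi_+(T)\le Cm^{3/p}\kappa\sigma$. Also $|u_i|^2\ge\sigma$, so $w_i\le Cm^2\kappa$ throughout. Each index therefore belongs to $A$ at most

$$n_*=Cp(\ell+\log\kappa)$$

times.

The quantity $\psi(t)=\log\operatorname{tr}Z_t^{-p-1}$ is nonincreasing. By $Z_0\succeq\sigma I$, (3.10) and the bound on $\phi_-(T)$, its total decrease is at most

$$\psi_*=C(\log m+p\log2\kappa).$$

Neither $n_*$ nor $\psi_*$ depends on $T$. Take $T=T_1T_2$, with the least integers $T_1>2\psi_*/\zeta^2$ and $T_2>n_*/\zeta$. Then $\psi$ decreases by at most $\zeta^2/2$ on some block of $T_2$ consecutive steps.

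Let $s$ be the first step of that block and $t$ any step in it. Since $Z_s\preceq Z_t$, monotonicity of the logarithm gives

$$\log Y_t-\log Y_s\preceq(\psi(s)-\psi(t))I.$$

Hence $\|Y_t-Y_s\|_1\le\zeta$ by (T3). Since $\sum_iw_i^*u_iu_i^T\preceq I$, this implies $\sum_iw_i^*|c_i(t)-c_i(s)|\le\zeta$. With (3.9) we get $\sum_{i\in A_t}w_i^*c_i(s)\ge\zeta$. Summing over the block,

$$T_2\zeta\le n_*\sum_iw_i^*c_i(s)\le n_*,$$

which contradicts the choice of $T_2$. ∎

*Proof of Theorem 3.1.* Take $H_j$ from Lemma 3.2 and set $P_0=\sum_jB_jH_j^{-1}B_j^T$. Among semidefinite matrices with range in $E_j$ that are bounded by $S$, the largest is $B_jG_j^{-1}B_j^T$. Indeed, congruence by $S^{-1/2}$ turns it into the orthogonal projection onto $S^{-1/2}E_j$. With (3.1), this gives

$$(\gamma\rho)^{-1}S\preceq P_0\preceq JS.$$

Apply Lemma 3.3 with $p=2,4,8,\dots$, feeding each output into the next application. Stop at the first $p\ge2\varepsilon^{-1}\log m$. Initially $\kappa=16\gamma J^3$, and afterwards $\kappa\le Cm^{4/p}$. Since $p\le C\ell$, every application has $p\log2\kappa\le C\ell$, and so costs at most $Cp^2\ell^2\log\ell$ solves.

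These costs sum to at most $C\ell^4\log\ell$. The final condition number is at most $e^{15\varepsilon}\gamma$, and the failure probability is at most $2\delta$. Replace $(\varepsilon,\delta)$ by $(\varepsilon/30,\delta/2)$. ∎

## 4. Robust preconditioners for the Darcy–Stokes system

Let $\Omega_f,\Omega_p\subset\mathbb R^d$, $d=2,3$, be bounded Lipschitz domains, and let $\Gamma$ be flat and carry a simplicial mesh. As in [1], write $\partial\Omega_i=\Gamma\cup\partial\Omega_{i,D}\cup\partial\Omega_{i,N}$. The velocity or flux is prescribed on $\partial\Omega_{i,D}$, and the traction or pressure on $\partial\Omega_{i,N}$. We assume that $\partial\Omega_{f,D}$, $\partial\Omega_{f,N}$ and $\partial\Omega_{p,N}$ have nonempty relative interior. The viscosity is constant, and $0\le D\in L^\infty(\Gamma)$ is arbitrary.

The unknown in (1.2) is the interface pressure $\lambda\in\Lambda_h$, with $m=\dim\Lambda_h\ge4$. We consider two settings.

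**(A) Exact subdomain solvers.** The tensor field $K$ is admissible. Let $H^1_{0,N}(\Omega_p)$ consist of the $H^1$ functions vanishing on $\partial\Omega_{p,N}$. The space $\Lambda_h$ is spanned by piecewise linear hat functions that are traces of such functions, and

$$S_p[\lambda]=\min\{(K\nabla q,\nabla q):q\in H^1_{0,N}(\Omega_p),\ q|_\Gamma=\lambda\}.$$

**(B) Finite elements.** As in [1], we use Taylor–Hood elements, lowest order Raviart–Thomas elements and a piecewise constant $\Lambda_h$, on a shape regular mesh conforming to $\Gamma$ and to the boundary parts. The tensor $K$ is constant on each cell, where its eigenvalue ratio is at most $\kappa_K$. Its jumps between cells are unrestricted. Here $S_p[\lambda]$ is the maximum of $2(\lambda,v\cdot n)_\Gamma-(K^{-1}v,v)$ over divergence-free Raviart–Thomas fields with zero flux on $\partial\Omega_{p,D}$.

Let $X$ be the space of $H^1(\Omega_f)$ functions vanishing on $\partial\Omega_{f,D}$ in (A), and its continuous piecewise quadratic subspace in (B). In both settings,

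$$S_f[\lambda]=\sup_v\frac{(\lambda,v\cdot n)_\Gamma^2}{\mu\|\nabla v\|^2+(Dv_t,v_t)_\Gamma},$$

where $v\in X^d$ has divergence orthogonal to the Stokes pressure space.

Let $\beta_f$ be the Stokes inf-sup constant for velocities that vanish on $\Gamma\cup\partial\Omega_{f,D}$. It involves no material parameter. It is positive in (A). In (B) we assume that it is bounded below, as it is under the usual mesh conditions for Taylor–Hood elements. Finally, set

$$F[\lambda]=\sup_{\phi\in X}\frac{(\lambda,\phi)_\Gamma^2}{\|\nabla\phi\|^2}.$$

This is the counterpart of the $H^{-1/2}$ term in [1]. It depends only on the fluid geometry and the mesh, and we regard $F$ and $\mu$ as known.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$. Put $\gamma=1$ in setting (A). In setting (B), let $\gamma$ be the constant of Lemma 4.2, which depends only on $\kappa_K$ and the shape regularity. At most $C(\gamma,\varepsilon,\delta)\log^4m\log\log m$ forward and inverse Darcy solves produce, with probability at least $1-\delta$, a matrix $P$ with $\operatorname{cond}(P,S_p)\le(1+\varepsilon)\gamma$ and*

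$$\operatorname{cond}(\mu^{-1}F+P,\ S_f+S_p)\le(1+\varepsilon)\,\gamma\,(1+\beta_f^{-1})^2.\tag{4.1}$$

*Preconditioned conjugate gradients then solve (1.2) for any $b$, to relative energy error $\mathrm{tol}\le1/2$, with $O(\log(1/\mathrm{tol}))$ further solves. The implied constant depends only on $\gamma$ and $\beta_f$.*

Let $\mathcal K_r$ be the cone of sums of nonnegative quadratic forms that each involve at most $r$ coordinates. These are the matrices of factor width at most $r$ [30]. The cone is closed, and it has the form required in Section 3 with $J\le m^r$.

**Lemma 4.2.** *In setting (A), $S_p\in\mathcal K_{2d}$. In setting (B), $S_p$ satisfies (3.1) with $\mathcal K=\mathcal K_2$ and with $\gamma$ depending only on $\kappa_K$ and the shape regularity.*

*Proof.* For (A) we use the resolvent approximation from the theory of Dirichlet forms [31]. For $\alpha>0$ and $\lambda\in L^2(\Gamma)$, minimize

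$$(K\nabla q,\nabla q)+\alpha\|q-\lambda\|_\Gamma^2$$

over $H^1_{0,N}(\Omega_p)$, and let $\mathcal R\lambda$ be the trace of the minimizer. The operator $\mathcal R$ is self-adjoint on $L^2(\Gamma)$, and the minimum equals $\alpha(\lambda-\mathcal R\lambda,\lambda)_\Gamma$. For $\lambda\in\Lambda_h$, weak compactness shows that the minimum tends to $S_p[\lambda]$ as $\alpha\to\infty$.

Replacing the minimizer by $\max(q,0)$ shows that $\lambda\ge0$ implies $\mathcal R\lambda\ge0$. Replacing it by $\min(q,1)$ shows that $\mathcal R1\le1$.

For facets $f,f'$ of $\Gamma$, define

$$\pi_{ff'}[\lambda]=(\mathcal R1_f,\lambda^21_{f'})-2(\mathcal R(\lambda1_f),\lambda1_{f'})+(\mathcal R(\lambda^21_f),1_{f'}).$$

If $\lambda$ takes finitely many values $\lambda_a$ on sets $\Gamma_a$, this equals

$$\sum_{a,a'}(\lambda_a-\lambda_{a'})^2\,(\mathcal R1_{f\cap\Gamma_a},1_{f'\cap\Gamma_{a'}})\ge0.$$

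By uniform approximation, $\pi_{ff'}$ is nonnegative on $\Lambda_h$. Moreover,

$$(\lambda-\mathcal R\lambda,\lambda)_\Gamma=\frac12\sum_{f,f'}\pi_{ff'}[\lambda]+\sum_f\int_f(1-\mathcal R1)\lambda^2.$$

Each term on the right involves at most $2d$ nodal values. Since $\mathcal K_{2d}$ is closed, it contains $S_p$.

For (B) we hybridize, as in [32]. Divergence-free Raviart–Thomas fields are cellwise constant. Enforcing the flux conditions by facet multipliers $q_f$ and maximizing on each cell gives

$$S_p[\lambda]=\min_q\sum_T\int_TK\nabla q\cdot\nabla q.$$

Here $q$ is the Crouzeix–Raviart function with facet values $q_f$, which equal $\lambda$ on $\Gamma$ and $0$ on $\partial\Omega_{p,N}$.

By scaling, the term of a cell $T$ lies between $1$ and $\gamma$ times a positive multiple of $\sum_{f,f'\subset\partial T}(q_f-q_{f'})^2$. The sum of these comparison forms has nonpositive off-diagonal entries and nonnegative row sums. Both properties survive the removal of the zero values and the elimination of the free ones. The resulting form in $\lambda$ is therefore a nonnegative combination of terms $(\lambda_f-\lambda_{f'})^2$ and $\lambda_f^2$, and it satisfies (3.1). ∎

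**Lemma 4.3.** *For every $D\ge0$, we have $(1+\beta_f^{-1})^{-2}F\preceq\mu S_f\preceq F$.*

*Proof.* Regard $n$ as a constant vector. For the upper bound take $\phi=v\cdot n$, and note that $\|\nabla\phi\|\le\|\nabla v\|$.

Conversely, let $\phi\in X$. There is $w\in X^d$, vanishing on $\Gamma$, such that $v=\phi n-w$ satisfies the divergence constraint and $\|\nabla w\|\le\beta_f^{-1}\|\nabla\phi\|$. On $\Gamma$ we have $v\cdot n=\phi$ and $v_t=0$. This $v$ gives the lower bound. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, Theorem 3.1 applies to $S_p$ with $r\le6$ and $\ell=O(\log m)$. Use one more solve to scale its output so that $P[x]=S_p[x]$ for some $x\ne0$. Then $aP\preceq S_p\preceq a'P$, with $a\le1\le a'$ and $a'/a\le(1+\varepsilon)\gamma$. By Lemma 4.3,

$$a(1+\beta_f^{-1})^{-2}(\mu^{-1}F+P)\preceq S_f+S_p\preceq a'(\mu^{-1}F+P).$$

This is (4.1). Each conjugate gradient step uses one forward solve per subdomain. ∎

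**Remark 4.4 (Boundary conditions).** In [1], the choice between $H^{1/2}$ and $H^{1/2}_{00}$ must be adapted to the boundary that $\Gamma$ meets. Here $P$ makes that choice by itself. In setting (A), it reproduces the Dirichlet-to-Neumann energy on $\Lambda_h$ within a factor $1+\varepsilon$. Flatness of $\Gamma$ is used only in Lemma 4.3.

## 5. A lower bound for the Stokes–Navier system

Up to a rotation, we use the geometry of the experiments in [1]. Let $\Omega=(0,1)\times(0,\frac12)$, and let $\Gamma$ be its bottom side. The vertical sides are clamped and the top is traction free. We take $\Omega_p=\Omega$, and $\Omega_f$ is its mirror image in $\Gamma$.

Let $a_1,\dots,a_M$ be the interior vertices of any mesh of $\Gamma$, ordered from left to right, and put $m=2M$. A vector $u=(u_1,\dots,u_M)\in(\mathbb R^2)^M$ defines a continuous piecewise linear field on $\Gamma$ that vanishes at the endpoints. Let $\mathcal V(u)$ be the set of fields in $H^1(\Omega)^2$ that have this trace and vanish on the vertical sides. For an admissible scalar $\nu$ and a constant $\eta\in[0,\infty]$, define

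$$S(\nu,\eta)[u]=\min_{v\in\mathcal V(u)}\int_\Omega2\nu|\boldsymbol\epsilon(v)|^2+\eta(\nabla\cdot v)^2.$$

Here $\boldsymbol\epsilon$ is the symmetric gradient, and $\eta=\infty$ stands for the constraint $\nabla\cdot v=0$.

With the interface displacement as unknown, the Stokes–Navier problem of [1] becomes (1.2) with

$$S_f=S(\mu,\infty),\qquad S_p=S(\nu,\eta).$$

The time step has been absorbed in $\mu$. In contrast to Lemma 4.2, these matrices have no structure beyond being SPD.

**Theorem 5.1.** *For every $\eta\in[0,\infty]$ and every SPD matrix $S_*\in\mathbb R^{m\times m}$, there is an admissible scalar $\nu$ with $S(\nu,\eta)=S_*$.*

Say that a method *succeeds* if its output $\hat z$ satisfies $\|\hat z-z\|_S\le\frac12\|z\|_S$, where $S=S_f+S_p$ and $z$ solves (1.2).

**Theorem 5.2.** *Let $\eta\in[0,\infty]$, $\delta\in(0,1)$ and $0\le k<m/4-1$.*

*(a) There is a load $b$ with the following property. For every partitioned method with at most $k$ solves, using any transmission conditions from Definition 2.1, there are admissible scalars $\mu(x)$ and $\nu(x)$ for which it succeeds with probability at most $\delta$.*

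*(b) Fix an admissible viscosity, for instance a constant, and let $S_f$ be known. There is a load $b$ with the following property. For every partitioned method that accesses the solid through at most $k$ forward and inverse solves, there is an admissible scalar $\nu(x)$ for which it succeeds with probability at most $\delta$.*

We begin with an approximate version of Theorem 5.1. Superposing trusses with rank one response, and placing a joint where two bars cross, are ideas from [16, 17, 33]. Call vectors $f^1,\dots,f^J\in(\mathbb R^2)^M$ *generic* if, for each $i$, the vectors $f_i^1,\dots,f_i^J$ are nonhorizontal and pairwise nonparallel.

**Lemma 5.3.** *Let $f^1,\dots,f^J$ be generic and let $\zeta>0$. Put $W(w)=\sum_jw_jf^j(f^j)^T$. There are admissible coefficients $\nu_w$, depending affinely on $w\in[0,1]^J$, such that*

$$W(w)-\zeta I\preceq S(\nu_w,\eta)\preceq2W(w)+\zeta I\quad\text{for all }w\in[0,1]^J.$$

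*Proof. Step 1: one truss.* Given $f=f^j$, we suspend the points $a_i$ from a cable. Let $c_0=(0,y)$, $T_0=(H,0)$ and $T_i=T_{i-1}+f_i$. Let $c_i$ be the intersection of the lines $c_{i-1}+\mathbb RT_{i-1}$ and $a_i+\mathbb Rf_i$. Let $c_{M+1}$ be the point where $c_M+\mathbb RT_M$ meets the right side. For small $y>0$ and large $H$ these points are well defined, and as $H\to\infty$ the cable tends to the horizontal segment at height $y$.

The bars are the hangers $[a_i,c_i]$, with force $f_i$, and the cable segments $[c_i,c_{i+1}]$, with force $T_i$. Write the force of a bar $e$ as $\tau_et_e$, where $t_e$ is its unit tangent. Let

$$\delta_e(v)=t_e\cdot\big(v(\text{end of }e)-v(\text{start of }e)\big)$$

be its elongation. Summation by parts gives

$$\sum_e\tau_e\delta_e(v)=T_M\cdot v(c_{M+1})-T_0\cdot v(c_0)-\sum_if_i\cdot v(a_i).\tag{5.1}$$

Put $L=\sum_e|\tau_e||e|$, and define the measure $\omega=L\sum_e|\tau_e|\,ds|_e$. Its mass is $L^2$. For a $C^1$ field, $\delta_e(v)=\int_et_e\cdot\boldsymbol\epsilon(v)t_e\,ds$. The Cauchy–Schwarz inequality therefore gives

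$$\Big|\sum_e\tau_e\delta_e(v)\Big|^2\le\int|\boldsymbol\epsilon(v)|^2d\omega.\tag{5.2}$$

Now fix $v(a_i)=u_i$ and $v(c_0)=v(c_{M+1})=0$. The affine map from $v(c_1),\dots,v(c_M)$ to the $2M+1$ elongations is injective. This follows from left to right, since $T_{i-1}$ and $f_i$ are independent. By (5.1), its range is the whole hyperplane $\sum_e\tau_e\delta_e=-f\cdot u$. Hence there are nodal values, linear in $u$, with

$$\delta_e=s_e|e|,\qquad s_e=-\operatorname{sign}(\tau_e)\,f\cdot u/L.\tag{5.3}$$

*Step 2: superposition.* Build one truss for each $f^j$, with measure $\omega_j$. Choose distinct heights, so small that hangers issuing from different points $a_i$ lie in disjoint vertical strips. Then take $H$ so large that the cables lie in disjoint horizontal strips and are transversal to all hanger directions.

By genericity, two bars now meet only at a common endpoint or at a transversal crossing of one cable segment with one hanger. A crossing is interior to both bars and lies on no third bar.

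Let $\chi_\rho$ be the normalized indicator function of the disc of radius $\rho$. Define

$$2\nu_w=\sum_jw_j\,\omega_j*\chi_\rho+\rho+\rho^{-1}\sum_a1_{B(a,\rho)},$$

where $a$ runs over the truss nodes on $\partial\Omega$. We show that a sufficiently small $\rho$ works. Constants below are independent of $\rho$ and $w$.

*Step 3: upper bound.* Let $\Sigma$ be the closed arc formed by $\Gamma$ and the vertical sides, and let $(v_1,v_2)$ be the boundary data on it. Prescribe $\nabla\psi=(-v_2,v_1)$ on $\Sigma$, and obtain $\psi$ by integration along $\Sigma$. The prescribed gradient is Lipschitz, and arc length on $\Sigma$ is comparable to distance. Whitney's theorem [34, Ch. VI] therefore extends $\psi$, linearly in $u$, to a $C^{1,1}$ function on $\mathbb R^2$ that is smooth off $\Sigma$. The field $v^0=(\partial_2\psi,-\partial_1\psi)$ is Lipschitz and divergence free, and lies in $\mathcal V(u)$.

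Cut the bars at the crossings. At each crossing, choose the displacement so that all four adjacent pieces keep the mean strains $s_e$ of (5.3). This imposes two independent linear conditions on a vector in $\mathbb R^2$, so it is possible. Add smooth divergence-free bumps to $v^0$ to attain the chosen values at all interior nodes and crossings.

On one piece, take Cartesian coordinates $(s,z)$ along and across it. Consider stream functions

$$\vartheta(z)\big(z\,\alpha(s)+z^2\beta(s)\big),$$

where $\alpha,\beta$ are smooth with compact support in the piece, and $\vartheta$ is a thin cutoff equal to $1$ near $0$. The corresponding fields are divergence free, compactly supported in $\Omega$, and vanish near all other pieces. On the piece itself, their strain is

$$\begin{pmatrix}\alpha'&\beta\\\beta&-\alpha'\end{pmatrix}.$$

These strains are dense among the trace-free symmetric $L^2$ fields on the piece whose axial component has mean zero.

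Adding such corrections, we can make $\boldsymbol\epsilon(v)$ as close as we wish to $s_e\operatorname{diag}(1,-1)$ in $L^2$ of every bar. Do this for a basis of vectors $u$ and extend linearly. We obtain divergence-free fields $v\in\mathcal V(u)$, independent of $w$ and $\rho$, with

$$\int|\boldsymbol\epsilon(v)|^2d\omega_j\le2(f^j\cdot u)^2+\frac\zeta{2J}|u|^2.$$

The strain $\boldsymbol\epsilon(v)$ is bounded and continuous in $\Omega$. By dominated convergence, the energy of $v$ tends to $\sum_jw_j\int|\boldsymbol\epsilon(v)|^2d\omega_j$ as $\rho\to0$. The energy is affine in $w$ and quadratic in $u$, so the convergence is uniform for $w\in[0,1]^J$ and $|u|=1$. This proves the upper bound.

*Step 4: lower bound.* Let $|u|=1$, and let $v$ be the minimizer. Its energy is bounded by Step 3. Extend $v$ by $v^0$ to the rest of the half plane $x_2<\frac12$, and put $\bar v=v*\chi_\rho$. This field is $C^1$ near the trusses.

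At a boundary node $a$, the field $v-v^0$ vanishes on half of $B(a,\rho)$. Korn's inequality, scaling and the last term of $\nu_w$ give

$$|\bar v(a)-v^0(a)|\le C\|\boldsymbol\epsilon(v-v^0)\|_{L^2(B(a,\rho))}+C\rho\le C\sqrt\rho.$$

Apply (5.1) and (5.2) to $\bar v$, and then Jensen's inequality. This yields

$$|f^j\cdot u|\le\Big(\int(\omega_j*\chi_\rho)|\boldsymbol\epsilon(v)|^2dx\Big)^{1/2}+C\sqrt\rho.$$

Outside $\Omega$ the strain is bounded and $\omega_j*\chi_\rho$ has mass $O(\rho)$. Squaring, multiplying by $w_j$ and summing gives

$$W(w)[u]\le S(\nu_w,\eta)[u]+C\sqrt\rho.$$

This proves the lower bound. ∎

A fixed point argument now removes both the error $\zeta$ and the factor $2$.

*Proof of Theorem 5.1.* Use coordinates on $\mathbb R^m$ in which $S_*=I$. Lemma 5.3 remains valid in these coordinates because $\zeta$ is arbitrary. Let

$$\mathcal T=\{T:\tfrac14I\preceq T\preceq4I\}.$$

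Cover this compact convex set by finitely many small balls. Write each center as a sum of rank one matrices, and perturb all the vectors slightly so that they form a generic family. A partition of unity gives a continuous map $w:\mathcal T\to[0,1]^J$ with $\|W(w(T))-T\|\le1/16$.

Apply Lemma 5.3 with $\zeta=1/16$, and put $\Phi(T)=S(\nu_{w(T)},\eta)$. The coefficients depend continuously on $T$ in $L^\infty$ and are uniformly bounded below, so $\Phi$ is continuous. Moreover,

$$\tfrac12T\preceq T-\tfrac18I\preceq\Phi(T)\preceq2T+\tfrac3{16}I\preceq3T.$$

Hence $T\mapsto T^{1/2}\Phi(T)^{-1}T^{1/2}$ maps $\mathcal T$ continuously into itself. By Brouwer's theorem it has a fixed point, and at that point $\Phi(T)=I$. ∎

The next lemma describes what is learned from a solve with a general transmission condition.

**Lemma 5.4.** *Let $E$ be a finite-dimensional Euclidean affine space, and let $\Psi:E\to\mathbb R^N$ be real analytic with affine level sets. Let $A$ be a random point of $E$ with density $\pi$. Almost surely, the conditional law of $A$ given $\Psi(A)$ has density $\pi|q|$ on the level set, where $q$ is a polynomial of degree at most $N$.*

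*Proof.* Let $r\le N$ be the maximal rank of $D\Psi$. It is attained on an open set $O$ of full measure. For $s\in O$, the level set through $s$ is affine and has tangent space $\ker D\Psi(s)$. It therefore equals $s+\ker D\Psi(s)$.

Through a given point of $O$, take a small $r$-dimensional disc orthogonal to the level set. On this disc $\Psi$ is injective, and $\ker D\Psi(s)$ has a smooth orthonormal frame $U(s)$. The map

$$\Theta(s,y)=s+U(s)y$$

is smooth and injective. Its image is a union of level sets and contains a neighborhood of the given point.

In its Jacobian matrix, $r$ columns are affine in $y$ and the others do not depend on $y$. So $\det D\Theta$ is a polynomial of degree at most $r$ in $y$. The change of variables formula proves the claim on the image of $\Theta$, and countably many such images cover $O$. ∎

*Proof of Theorem 5.2. Step 1: the instances.* Let $n=m/2-1$, so that $2k+1<n$. Split $z=(x,y)\in\mathbb R^{n+2}\times\mathbb R^n$. For $A\in\mathbb R^{n\times(n+2)}$ and $\theta>0$, define an SPD matrix $S_A$ by

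$$S_A[z]=\theta|x|^2+\theta^{-1}|y-Ax|^2.$$

A direct computation shows that

$$S_A(x,y)=(g,h)\iff Ax=y-\theta h\ \text{ and }\ A^Th=\theta x-g.\tag{5.4}$$

In case (a), let $S_i=S_{A_i}$ for $i=f,p$, with independent standard Gaussian matrices $A_f,A_p$. In case (b), put $A_f=0$ and change coordinates so that the known matrix $S_f$ equals $S_{A_f}$. This change preserves forward and inverse solves. Again let $S_p=S_{A_p}$ with Gaussian $A_p$.

By Theorem 5.1, every such instance comes from admissible coefficients. Put $A=A_p-A_f$ and $b=(e_1,0)$. By averaging over the seed, it suffices to find $\theta$ such that every deterministic method succeeds on this random instance with probability at most $\delta$.

*Step 2: success gives an approximate null vector.* Let $x_0$ be the projection of $e_1$ onto $\ker A$. It is nonzero almost surely. With $z_0=(x_0,A_fx_0)$,

$$\|z\|_S^2\ge\frac{(b\cdot z_0)^2}{S[z_0]}=\frac{|x_0|^2}{2\theta}.$$

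If $\hat z=(\hat x,\hat y)$ is a success, then $|\hat x|\ge b\cdot\hat z\ge\frac12\|z\|_S^2$. Also,

$$|A\hat x|^2\le2\theta S[\hat z]\le\tfrac92\theta\|z\|_S^2.$$

Therefore

$$\hat x\ne0\quad\text{and}\quad|A\hat x|\le\frac{6\theta}{|x_0|}\,|\hat x|.\tag{5.5}$$

*Step 3: the information available.* We may assume that exactly $k$ solves are made. Add a final forward solve on the solid at $\hat z$. Write the $j$th answer as $((x_j,y_j),(g_j,h_j))$. By a fixed Borel rule, choose orthonormal vectors $v_1,v_2,\dots$ successively, with $x_j\in\operatorname{span}(v_1,\dots,v_j)$.

Let the history $\mathcal H_j$ consist of the first $j$ answers together with the vectors $A_iv_l$ and $A_i^Th_l$, for $l\le j$ and $i=f,p$. By (5.4), the matrices $A_i$ compatible with $\mathcal H_j$ form the affine space $E_i^j$ on which these products have their recorded values. Set

$$d_j=\operatorname{dist}\big(Av_j,\operatorname{span}(Av_1,\dots,Av_{j-1})\big).$$

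We claim that

$$\Pr(d_j\le s)\le C_m\sqrt s\qquad(j\le k+1,\ s>0),\tag{5.6}$$

where $C_m$ depends on $m$ only, and not on $\theta$ or the method.

*Case (a).* Given $\mathcal H_j$, the matrices $A_f$ and $A_p$ are independent. Moreover, $A_i$ has a density $|q_i|$ with respect to the standard Gaussian measure on $E_i^j$, where $q_i$ is a polynomial of degree at most $2mj$.

We prove this by induction. Given $\mathcal H_{j-1}$, the next answer is a real analytic function, with values in $\mathbb R^{2m}$, of just one of the two matrices. A matrix produces a given answer exactly when it satisfies (5.4), so the level sets are affine and Lemma 5.4 applies. The rest of $\mathcal H_j$ then consists of known linear functions of each matrix separately. Conditioning on them preserves independence and only restricts the polynomials.

Given $\mathcal H_{j-1}$, choose a unit vector $w\in\mathbb R^n$ orthogonal to $h_l$ and $Av_l$ for all $l<j$. Then $d_j\ge|w^TAv_j|$.

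Suppose the $j$th solve is on side $i$, and let $i'$ be the other side. Condition also on the whole of $A_i$. This determines $v_j$ and leaves the law of $A_{i'}$ unchanged. The unit matrix $wv_j^T$ is parallel to $E_{i'}^{j-1}$. Under the Gaussian measure on that space, $w^TA_{i'}v_j$ is therefore normal with variance one, and the event $|w^TAv_j|\le s$ has measure at most $s$.

By the Cauchy–Schwarz inequality, the conditional probability of this event is at most $\|q_{i'}\|_{L^2}\sqrt s$. We have $\|q_{i'}\|_{L^1}=1$. The Gaussian $L^1$ and $L^2$ norms are equivalent on polynomials of degree at most $m^2$ in at most $m^2$ variables. This proves (5.6).

*Case (b).* Here $A=A_p$, and (5.4) lets us expose each solve in two parts. In a forward solve, $x_j$ is chosen first. We reveal $Av_j$, which determines $h_j$, and then reveal $A^Th_j$. In an inverse solve, $h_j$ is chosen first. We reveal $A^Th_j$, which determines $x_j$, and then reveal $Av_j$.

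Thus $A$ is conditioned only on linear functions that are fixed before they are observed, and it remains standard Gaussian on the compatible affine space. Just before $Av_j$ is revealed, choose a unit vector $w$ orthogonal to $Av_1,\dots,Av_{j-1}$ and to every $h_l$ for which $A^Th_l$ has been revealed. There are at most $2k+1<n$ such vectors. Then $w^TAv_j$ is conditionally normal with variance one, and (5.6) follows.

*Step 4: conclusion.* By (5.6), there are $s,R>0$, depending only on $m$ and $\delta$, such that with probability at least $1-\delta$,

$$\min_jd_j\ge s,\qquad\|A\|\le R,\qquad|x_0|\ge1/R.$$

Let $V=(v_1,\dots,v_{k+1})$. The product of the singular values of $AV$ equals $\prod_jd_j$. On this event, the smallest singular value is therefore at least $s^{k+1}R^{-k}$. Since $\hat x$ lies in the range of $V$,

$$|A\hat x|\ge s^{k+1}R^{-k}|\hat x|.$$

For $\theta<\frac16(s/R)^{k+1}$ this is incompatible with (5.5). ∎

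**Remark 5.5 (Sharpness and scope).** In case (b), $m$ forward solves determine $S_p$. In case (a), one further solve on the fluid with $(Q,R)=(I,S_p)$ gives $z$. Up to a factor of about four, nothing is therefore better in the worst case than assembling an interface operator column by column.

The hard materials have high contrast and structure much finer than the interface mesh, and we have quantified neither. Setting (A) of Theorem 4.1 allows the same freedom, so the gap between the two theorems comes from the equations. Case (b) does not cover Robin conditions. Some restriction of that kind is unavoidable, since a known $S_f$ could itself serve as the transmission operator.
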